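# Likelihood Limits Cross-Trajectory Consistency: A Three-Halves Law for Diffusion Sampling from Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic diffusion trajectories often look alike after a rotation. The LEAP sampler is motivated by a proof of this *cross-trajectory consistency* for Gaussian mixtures with shared covariance $\sigma_0^2I_d$ whose means have norm at most $R=o(\sqrt d)$. We prove a lower bound for every mixture with shared spherical covariance, assuming exact scores and fixed $\sigma_0$. Let $\Lambda\asymp 1+R+|1-\sigma_0^2|\sqrt d$. If two samples differ by $\varepsilon\Lambda^2$ in log-likelihood relative to the Gaussian prior, then no orthogonal map aligns their trajectories to better than order $\varepsilon^{3/2}\Lambda$. This holds at any fixed confidence level, provided $\varepsilon$ dominates $1/\Lambda$ and the mesh of the time grid. Hence, on fine grids, consistency can extend to the natural scale $R\asymp\sqrt d$ only if the log-likelihood ratio per dimension concentrates. The exponent $3/2$ is optimal: for $\sigma_0=1$, typical trajectories of mixtures built from sparse Bernoulli–Gaussian coordinates attain it up to a constant factor.

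## 1 Introduction

A diffusion model can generate a sample by integrating the probability flow ODE (PF-ODE) from Gaussian noise [1]. Experiments find that the resulting curves have nearly the same shape, whatever the initial noise and the generated content [2, 3, 4]. Zheng et al. [5] use this observation in LEAP, which fits extrapolation coefficients on a few reference trajectories and reuses them on all others.

They support the design with a theorem about mixtures of spherical Gaussians. If the means have norm at most $R$ and span $r$ dimensions, two trajectories can be rotated to within $O(\sqrt r+R)$ of each other. This is negligible on the scale $\sqrt d$ when $r=o(d)$ and $R=o(\sqrt d)$. In that regime, however, the means carry a vanishing fraction of the variance. Data whose structure affects a constant fraction of the coordinates have $R\asymp\sqrt d$. One would like to know for which data the theorem can be improved.

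We identify an obstruction that can be evaluated for any such mixture: trajectories of nearly the same shape must generate samples of nearly the same likelihood ratio. The link is the kinetic energy of the trajectory, which is invariant under rotations and approximates the log-likelihood ratio.

This link alone gives no lower bound. Alignment compares positions, and a curve can gain energy by oscillating inside an arbitrarily thin tube. We show that the PF-ODE has a monotone quantity that limits such oscillation. We then construct data for which the remaining freedom is fully used.

Our contributions are the following.

- We bound the alignment error of [5] from below by the $3/2$ power of the likelihood gap, up to explicit fluctuation and mesh terms (Theorem 1). The bound does not depend on the number, weights or separation of the components.
- We deduce that, for $R=O(\sqrt d)$ and vanishing mesh, asymptotic consistency forces the log-likelihood ratio per dimension to concentrate (Corollary 2).
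- We attain the bound up to a constant factor for $\sigma_0=1$, using typical trajectories of a single mixture (Theorem 3). The exponent therefore cannot be improved.

## 2 Preliminary

***Diffusion Models.*** As in [5], let
$$p_{\rm data}=\sum_{s=1}^S\pi_s\,\mathcal N(\mu_s,\sigma_0^2I_d),\qquad R=\max_s|\mu_s|,\qquad r=\dim\operatorname{span}\{\mu_s\},$$
where $\sigma_0>0$ and $|\cdot|$ is the Euclidean norm. Let $\mu$ equal $\mu_s$ with probability $\pi_s$. Let $Z$ be an independent standard Gaussian vector, and let $\gamma$ be its density.

We use the variance-preserving diffusion and take its signal coefficient $\alpha=\exp(-\frac12\int_0^t\beta)$ as the time variable. Sampling runs from $\alpha=a$ to $\alpha=1$. We assume $a\in[0,\frac12]$, where $a=0$ corresponds to an infinite horizon. The marginal $p_\alpha$ is the density of
$$\alpha\mu+\nu_\alpha Z,\qquad \nu_\alpha^2=1+\alpha^2(\sigma_0^2-1).$$
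Thus $p_0=\gamma$ and $p_1=p_{\rm data}$. With $m_\alpha(x)=\mathbb E[\mu\mid\alpha\mu+\nu_\alpha Z=x]$ and dots denoting $\alpha$-derivatives, the PF-ODE is
$$\dot x_\alpha=\frac1\alpha\nabla\log\frac{p_\alpha}{\gamma}(x_\alpha)=\frac{\dot\nu_\alpha}{\nu_\alpha}x_\alpha+\frac{m_\alpha(x_\alpha)}{\nu_\alpha^2}.\tag{1}$$
The last expression is also smooth at $\alpha=0$. A *sampling trajectory* is a solution with $x_a\sim p_a$. It satisfies $x_\alpha\sim p_\alpha$ for every $\alpha$ [1].

***Trajectory Alignment.*** A *grid* $\mathcal G\subseteq[a,1]$ is either a finite set containing both endpoints or the whole interval. Its mesh $\eta$ is its largest gap, and $\eta=0$ for the whole interval. With displacements $D_\alpha=x_\alpha-x_a$, the alignment error of [5] is
$$\Delta(x,x')=\min_{H\in O(d)}\ \max_{\alpha\in\mathcal G}\,|D_\alpha-HD'_\alpha|.$$

***Likelihood and Energy.*** We attach two numbers to a trajectory:
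$$\ell(x)=\log\frac{p_1}{\gamma}(x_1)-\log\frac{p_a}{\gamma}(x_a),\qquad \mathcal E(x)=\int_a^1\alpha\,|\dot x_\alpha|^2\,d\alpha.$$
For $a=0$, the first is the log-likelihood ratio $\log(p_{\rm data}/\gamma)$ of the generated sample. The second is unchanged by rigid motions of the curve.

## 3 Methodology

### 3.1 A Likelihood Obstruction to Alignment

**Theorem 1 (Three-halves lower bound).** *Let $x^{(1)},\dots,x^{(M)}$ be sampling trajectories of any mixture as above, and let $\mathcal G$ be a grid of mesh $\eta$. For $\delta\in(0,1)$, put*
$$L=\log\frac{8M}{\delta},\qquad \Lambda=R+|1-\sigma_0^2|\sqrt d+\sqrt L.$$
*With probability at least $1-\delta$, all pairs $i,j$ satisfy*
$$\Delta(x^{(i)},x^{(j)})\ \ge\ \frac{c}{\Lambda^2}\Big(|\ell(x^{(i)})-\ell(x^{(j)})|-C\Lambda\sqrt L-C\Lambda^2\eta\Big)_+^{3/2},\tag{2}$$
*where $c,C>0$ depend only on $\sigma_0$.*

**Corollary 2 (Consistency forces concentration).** *Fix $\sigma_0$, and consider mixtures and grids with $d\to\infty$, $R=O(\sqrt d)$ and $\eta\to0$. Suppose that two independent sampling trajectories satisfy $\Delta(x,x')/\sqrt d\to0$ in probability. Then*
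$$\frac{\ell(x)-\operatorname{median}(\ell)}{d}\to0\quad\text{in probability}.$$
*If also $a=0$ and all means have the same norm, the conclusion holds with $\log p_{\rm data}(x_1)$ in place of $\ell(x)$.*

*Proof sketch.* Along (1), the difference $\ell-\mathcal E$ is the integral of $\partial_\alpha\log p_\alpha$. This has size $O(\Lambda\sqrt L)$, whereas $\ell$ can have size $\Lambda^2$.

The posterior log-partition function is jointly convex in its natural parameters. This gives the velocity half a derivative in $L^2$. As a result, replacing the trajectory by a polygon with step $h$ changes its energy by $O(\Lambda^2h)$. It also follows that the energies of two such polygons at distance $\Delta$ differ by $O(\Lambda\Delta/\sqrt h)$. Taking $h\approx(\Delta/\Lambda)^{2/3}$ gives (2). Appendix A contains the full proof. ∎

**Remark.** For means of equal norm, Corollary 2 says that consistency implies the asymptotic equipartition property. As an example, take $a=0$, put half of the weight on one vertex of $\{\pm1\}^d$, and spread the rest uniformly over the cube. By Markov's inequality, the mixture density at a sample from either half is within a factor $O_{\mathbb P}(1)$ of that half's density. By the law of large numbers, $-d^{-1}\log p_{\rm data}$ therefore approaches one of two distinct entropies. On a sufficiently fine grid, Theorem 1 gives $\Delta\gtrsim\sqrt d$ with probability at least $\frac12-o(1)$.

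**Remark.** The proof treats each trajectory separately. The trajectories may therefore come from different mixtures with the same $\sigma_0$ and radius at most $R$, such as unguided models for different prompts. Each $\ell$ is then computed under its own mixture. The proof also allows any law of $\mu$ on the ball of radius $R$, so it covers arbitrary bounded data when sampling stops at a fixed positive noise level.

### 3.2 Mixtures That Attain the Bound

A bound linear in the likelihood gap might seem more natural than (2). The next theorem rules it out, even for typical trajectories.

**Theorem 3 (Optimality of the exponent).** *Let $\sigma_0=1$ and $\mathcal G=[a,1]$. There are absolute constants $c,C>0$ and a threshold $\varepsilon_0(a)>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0(a))$, there is a sequence of finite Gaussian mixtures with $R\to\infty$, $R=o(\sqrt d)$ and $r=o(d)$ for which two independent sampling trajectories satisfy*
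$$\mathbb P\big(\Delta(x,x')\le C\varepsilon^{3/2}R\big)\to1,\qquad \liminf\ \mathbb P\big(|\ell(x)-\ell(x')|\ge c\,\varepsilon R^2\big)\ge\tfrac12.$$

*Proof sketch.* Put $b=\varepsilon^{-1/2}$. For $k\in\{1,2,4,8\}$, a coordinate of *type $k$* is usually zero and is otherwise drawn from $\mathcal N(0,kb^2)$. Its sparsity is chosen so that noise and signal compete at height about $\sqrt k\,b$.

After normalization, its trajectory has the form $\sqrt k\,f+g/\sqrt k$ up to an error of order $b^{-3}$ relative to its scale, with $f$ and $g$ independent of $k$. Its expected log-likelihood ratio is asymptotically an affine function of $k$ minus a multiple of $\log k$. The logarithmic term has relative size $b^{-2}$.

One population mixes types $1$ and $4$ with weights $2$ and $7$. The other mixes types $2$ and $8$ with weights $7$ and $2$. The weighted sums of $1$, $k$ and $1/k$ agree:
$$2+7=7+2,\qquad 2\cdot1+7\cdot4=7\cdot2+2\cdot8,\qquad \tfrac21+\tfrac74=\tfrac72+\tfrac28.\tag{3}$$
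The two approximate trajectories are therefore exactly congruent. The weighted sums of $\log k$ are $14\log2$ and $13\log2$, so the likelihoods differ. Appendix B proves both expansions and combines the populations into one finite mixture. ∎

**Remark.** For $\sigma_0=1$ and fixed $M$ and $\delta$, we have $\Lambda\sim R$. Theorems 1 and 3 together show that trajectories from different populations have alignment error of exact order $\varepsilon^{3/2}R$. The example has $d\gg R^2$. We do not determine whether a better exponent holds under the additional restriction $R\asymp\sqrt d$, or for a fixed $\sigma_0\ne1$.

## 4 Related Works

***Diffusion sampling dynamics.*** Chen et al. [2, 3] documented the common shape of sampling trajectories. Their later work [4] extends the observations to other modalities and analyzes congruence for Gaussian data through the fluctuations of the Gram kernel. The closest result to ours is the upper bound of Zheng et al. [5], whose model and alignment error we adopt. We know of no earlier lower bound on that error that applies to every mixture.

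Gao and Jiao [6] show that the root mean square acceleration of the PF-ODE can have order $d^{5/4}$, although its speed is $O(\sqrt d)$. Uniform control of the acceleration on the scale of the speed is thus unavailable. Our substitute adapts an idea from gradient flows of a fixed convex function, where the tangent inequality gives the velocity half a derivative [7, 8]. In our setting the potential changes with time, and we use joint convexity in position and signal-to-noise ratio.

***Likelihood along trajectories.*** In expectation, the relation $\ell\approx\mathcal E$ is the classical entropy dissipation identity, a form of the I-MMSE relation [9]. Pathwise versions are known for stochastic dynamics [10, 11]. For the ODE, Jagwani et al. [12] replace the divergence in the likelihood formula by a Stein-based baseline and a learned residual. Li et al. [13] relate kinetic energy to density in flow matching, with a theorem that assumes one posterior component dominates. Lemma A.1 is an elementary estimate in this line of work. Our main contributions are the passage from energy to positional alignment and the matching example.

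The example uses the thresholding behavior of spike-and-slab priors, which is familiar from sparse estimation [14].

## 5 Conclusion

For Gaussian mixtures with shared spherical covariance, a likelihood gap between two samples forces a gap between the shapes of their exact trajectories. The optimal general exponent in this relation is $3/2$. An extension of cross-trajectory consistency to $R\asymp\sqrt d$ on fine grids must therefore make assumptions that imply likelihood concentration.

These results concern the geometric premise of LEAP. They do not show that shared coefficients perform poorly, since curves of different shapes may admit the same good predictor. Coarse grids, learned scores and guidance remain outside our analysis.

## References

[1] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

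[2] D. Chen, Z. Zhou, C. Wang, C. Shen, S. Lyu. On the trajectory regularity of ODE-based diffusion sampling. ICML, 2024.

[3] D. Chen, Z. Zhou, C. Wang, S. Lyu. Geometric regularity in deterministic sampling dynamics of diffusion-based generative models. J. Stat. Mech., 124002, 2025.

[4] D. Chen, Z. Zhou, C. Wang, Z. Zheng, S. Lyu. On the universal structure in deterministic generative diffusion. arXiv:2611.10338, 2026.

[5] H. Zheng, Z. Zhou, J. Chen, C. Wang, D. Chen. LEAP: Accelerating ODE-based diffusion sampling with optimal linear leaps. ACM Multimedia, 2026. arXiv:2610.25918.

[6] Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.

[7] G. Savaré. Weak solutions and maximal regularity for abstract evolution inequalities. Adv. Math. Sci. Appl., 1996.

[8] R. H. Nochetto, G. Savaré, C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Comm. Pure Appl. Math., 2000.

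[9] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[10] I. Karatzas, W. Schachermayer, B. Tschiderer. A trajectorial approach to the gradient flow properties of Langevin–Smoluchowski diffusions. Theory Probab. Appl., 2022.

[11] M. Skreta, L. Atanackovic, A. J. Bose, A. Tong, K. Neklyudov. The superposition of diffusion models using the Itô density estimator. ICLR, 2025.

[12] G. Jagwani, S. Thorp, S. Deger, H. Peiris. StAD: Stein amortized divergence for fast likelihoods with diffusion and flow. arXiv:2605.16486, 2026.

[13] Z. Li, H. Hu, S. H. Lim, et al. A kinetic energy perspective of flow matching. ICML, 2026. arXiv:2602.07928.

[14] I. M. Johnstone, B. W. Silverman. Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. Ann. Statist., 2004.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

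## A Proofs for Section 3.1

### A.1 Notations

In this appendix, constants depend only on $\sigma_0$. Write $\kappa=|1-\sigma_0^2|$ and $\|Y\|_L=(\mathbb E|Y|^L)^{1/L}$. For $L\ge2$ we use the standard Gaussian moment bounds [15]
$$\|\langle\mu,Z\rangle\|_L\le CR\sqrt L,\qquad \big\||Z|^2-d\big\|_L\le C(\sqrt{dL}+L),\qquad \|Z\|_L\le\sqrt d+C\sqrt L.\tag{4}$$

On $[0,1]$, the function $\nu_\alpha$ lies between $\min(1,\sigma_0)$ and $\max(1,\sigma_0)$, and $|\dot\nu_\alpha|+|\ddot\nu_\alpha|\le C\kappa$. Put $\rho=\alpha/\nu_\alpha$ and $w=x_\alpha/\nu_\alpha$. Then $d\rho/d\alpha=\nu_\alpha^{-3}$, and (1) becomes
$$\frac{dw}{d\rho}=m,\qquad m=\mathbb E[\mu\mid\rho\mu+Z=w].\tag{5}$$
Along a trajectory, define
$$\chi=\mathbb E\big[|\mu|^2\mid\rho\mu+Z=w\big],\qquad \xi=\langle m,w\rangle-\rho\chi=\mathbb E\big[\langle\mu,Z\rangle\mid\rho\mu+Z=w\big].$$

### A.2 Structural lemmas

**Lemma A.1 (Energy approximates likelihood).** *For every $L\ge2$, a sampling trajectory satisfies*
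$$\|\ell-\mathcal E\|_L\le C\big(R\sqrt L+\kappa\sqrt{dL}+\kappa L\big).$$

*Proof.* By the chain rule and (1),
$$\frac d{d\alpha}\log\frac{p_\alpha}\gamma(x_\alpha)=\alpha|\dot x_\alpha|^2+(\partial_\alpha\log p_\alpha)(x_\alpha).$$
Differentiating the Gaussian kernel gives
$$\partial_\alpha\log p_\alpha(x)=\mathbb E\Big[\frac{\langle\mu,Z\rangle}{\nu_\alpha}+\frac{\dot\nu_\alpha}{\nu_\alpha}(|Z|^2-d)\ \Big|\ \alpha\mu+\nu_\alpha Z=x\Big].$$
Since $x_\alpha\sim p_\alpha$, Jensen's inequality and (4) bound $\|(\partial_\alpha\log p_\alpha)(x_\alpha)\|_L$ by the claimed quantity. Integrate over $\alpha$ and apply Minkowski's inequality. ∎

**Lemma A.2 (A monotone quantity).** *Along any solution of (5), indexed by $\rho$, the function*
$$\Psi_\rho=\rho|m_\rho|^2+2\xi_\rho+2R^2\rho$$
*is nondecreasing. For $0\le s<t$ in its domain,*
$$s\int_s^t|m_t-m_u|^2du\le(t-s)(\Psi_t-\Psi_s).$$

*Proof.* The function $\psi(y,\lambda)=\log\mathbb E\exp(\langle y,\mu\rangle-\lambda|\mu|^2/2)$ is jointly convex. Its gradient at $(\rho w_\rho,\rho^2)$ is $(m_\rho,-\chi_\rho/2)$. Hence $F(\rho)=\psi(\rho w_\rho,\rho^2)$ satisfies
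$$F'(\rho)=\rho|m_\rho|^2+\xi_\rho.$$
The tangent inequality at $(tw_t,t^2)$ gives
$$\begin{aligned}F(t)-F(s)&\le\langle m_t,tw_t-sw_s\rangle-\tfrac12\chi_t(t^2-s^2)\\&=s\langle m_t,w_t-w_s\rangle+(t-s)\xi_t+\tfrac12\chi_t(t-s)^2.\end{aligned}$$
Substitute $w_t-w_s=\int_s^tm_u\,du$ and $2\langle m_t,m_u\rangle=|m_t|^2+|m_u|^2-|m_t-m_u|^2$. Since $\chi_t\le R^2$,
$$\begin{aligned}s\int_s^t|m_t-m_u|^2du&\le\int_s^t\Big[s|m_t|^2-(2u-s)|m_u|^2+2\xi_t-2\xi_u+2R^2(t-u)\Big]du\\&\le\int_s^t(\Psi_t-\Psi_u)\,du.\end{aligned}$$
The left side is nonnegative and $\Psi$ is smooth. Dividing by $(t-s)^2$ and letting $s\uparrow t$ shows that $\Psi'_t\ge0$. The last integral is then at most $(t-s)(\Psi_t-\Psi_s)$. ∎

Call a $C^1$ curve $D:[a,1]\to\mathbb R^d$ with $D_a=0$ and velocity $v=\dot D$ *$K$-regular* if $|v|\le K$ and there is a nondecreasing function $\Theta$ such that
$$\Theta_1-\Theta_a\le K^2,\qquad s\int_s^t|v_t-v_u|^2du\le(t-s)(\Theta_t-\Theta_s)\quad(a\le s<t\le1).\tag{6}$$
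Orthogonal maps preserve this property.

**Lemma A.3 (Positions control energy).** *Suppose that two $K$-regular curves $D,D'$ are within distance $\Delta$ at all points of a grid of mesh $\eta$. Then, for an absolute constant $C$,*
$$|\mathcal E(D)-\mathcal E(D')|\le C\big(K^{4/3}\Delta^{2/3}+K^2\eta\big).$$

*Proof.* We show that every positive $h\ge\eta$ satisfies
$$|\mathcal E(D)-\mathcal E(D')|\le6K^2h+14K\Delta/\sqrt h.\tag{7}$$
The lemma follows by taking $h=\eta+(\Delta/K)^{2/3}$, or $h\downarrow0$ if this number is zero.

Both energies lie in $[0,K^2/2]$, so we may assume $h\le\frac12\le1-a$. Choose grid points $a=s_0<\dots<s_J=1$ with gaps in $[h,3h]$. To obtain them, repeatedly take the first grid point at least $h$ further on, and merge any final remainder into the last interval. In particular $J\le1/h$.

Let $\bar v_j$ be the mean of $v$ on $I_j=[s_{j-1},s_j]$, and set $\mathcal E_h(D)=\sum_js_{j-1}|I_j||\bar v_j|^2$. The mean minimizes the squared deviation, so (6) gives
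$$0\le\mathcal E(D)-\mathcal E_h(D)=\sum_j\int_{I_j}\Big[(u-s_{j-1})|v_u|^2+s_{j-1}|v_u-\bar v_j|^2\Big]du\le6K^2h.\tag{8}$$

Comparing both $\bar v_j$ and $\bar v_{j+1}$ with $v_{s_{j+1}}$ gives
$$s_{j-1}|\bar v_{j+1}-\bar v_j|^2\le\frac{2s_{j-1}}h\int_{s_{j-1}}^{s_{j+1}}|v_{s_{j+1}}-v_u|^2du\le12(\Theta_{s_{j+1}}-\Theta_{s_{j-1}}).$$
The right sides sum to at most $24K^2$. By Cauchy–Schwarz,
$$\sum_{j<J}|s_j\bar v_{j+1}-s_{j-1}\bar v_j|\le K+\sqrt{24J}\,K\le6K/\sqrt h.\tag{9}$$

The same estimates hold for $D'$. Put $e_j=D_{s_j}-D'_{s_j}$, so that $e_0=0$ and $|e_j|\le\Delta$. Then
$$\mathcal E_h(D)-\mathcal E_h(D')=\sum_js_{j-1}\langle\bar v_j+\bar v'_j,\ e_j-e_{j-1}\rangle.$$
Summation by parts and (9) bound its absolute value by $\Delta(2K+12K/\sqrt h)$. Together with (8), this proves (7). ∎

### A.3 A uniform high-probability bound

*Proof of Theorem 1.* Note that $L>2$. Markov's inequality gives $\mathbb P(|Y|>e\|Y\|_L)\le e^{-L}=\delta/(8M)$. For each trajectory, apply this to four variables: $\ell-\mathcal E$, the initial state $x_a$, and the two endpoint values of $\xi$. By Lemma A.1, (4) and Jensen's inequality, with probability at least $1-\delta$ every trajectory satisfies
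$$|\ell-\mathcal E|\le C\Lambda\sqrt L,\qquad\kappa|x_a|\le C\Lambda,\qquad|\xi|\le C\Lambda^2\ \text{ at both endpoints}.\tag{10}$$

Work on this event, and index all quantities by $\alpha$. Since $\rho\le1/\sigma_0$ and $|m|\le R$, equation (5) gives $\kappa|w_\alpha|\le C\Lambda$ throughout. The velocity is $v_\alpha=\dot\nu_\alpha w_\alpha+\nu_\alpha^{-2}m_\alpha$, so
$$|v_\alpha|\le C\Lambda,\qquad|v_t-v_u|\le C|m_t-m_u|+C\Lambda|t-u|.$$
The map $\alpha\mapsto\rho$ is bi-Lipschitz and fixes zero. Lemma A.2 therefore yields
$$s\int_s^t|v_t-v_u|^2du\le C(t-s)\big(\Psi_t-\Psi_s+\Lambda^2(t-s)\big).$$
By (10), the total increase of $\Psi$ is at most $C\Lambda^2$. Taking $\Theta_\alpha=C(\Psi_\alpha+\Lambda^2\alpha)$ shows that every displacement curve is $C\Lambda$-regular.

Apply Lemma A.3 to $D^{(i)}$ and $HD^{(j)}$ with the optimal $H$. Using the first bound in (10), we obtain
$$|\ell(x^{(i)})-\ell(x^{(j)})|\le C\Big(\Lambda^{4/3}\Delta(x^{(i)},x^{(j)})^{2/3}+\Lambda^2\eta+\Lambda\sqrt L\Big),\tag{11}$$
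which rearranges to (2). ∎

*Proof of Corollary 2.* For $M=2$ and any fixed $\delta$, we have $\Lambda=O(\sqrt d)$. Since $\delta$ is arbitrary, (11) gives $(\ell(x)-\ell(x'))/d\to0$ in probability. By independence,
$$\mathbb P\big(|\ell(x)-\operatorname{median}(\ell)|>t\big)\le2\,\mathbb P\big(|\ell(x)-\ell(x')|>t\big),$$
which proves the first claim.

If all means have norm $R$, then $|x_1|^2=R^2+\sigma_0^2d+O_{\mathbb P}(\sqrt d)$. For $a=0$, the variables $\ell(x)$ and $\log p_{\rm data}(x_1)$ thus differ by a deterministic number plus $o_{\mathbb P}(d)$. ∎

## B Proofs for Section 3.2

### B.1 Notations

Throughout this appendix, $\sigma_0=1$ and $b$ is sufficiently large. Constants are absolute unless stated otherwise.

Let $\phi$ be the standard normal density and $Q$ its upper tail. The hazard rate $\lambda=\phi/Q$ is increasing and satisfies $\max(x,\frac12)\le\lambda(x)\le x+1/x$ for $x>0$.

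For $k\in\{1,2,4,8\}$, put
$$B=\sqrt k\,b,\qquad\omega=\omega_k=b^2Q(B),\qquad\tau=\sqrt{1+\alpha^2B^2}.$$
A mean coordinate of type $k$ has law $(1-\omega)\delta_0+\omega\mathcal N(0,B^2)$. Its noised law is
$$p_{k,\alpha}=(1-\omega)\mathcal N(0,1)+\omega\mathcal N(0,\tau^2).$$

The scalar PF-ODE has a smooth odd drift of at most linear growth. Its flow is increasing and transports these marginals, so it preserves quantiles. The positive trajectories $X=X_k(\alpha,q)$ are therefore indexed by $q\in(0,1/(2\omega))$ and determined by
$$T(X)+Q(X/\tau)=q,\qquad T(X):=\frac{1-\omega}{\omega}\,Q(X).\tag{12}$$

Let $D_k(\alpha)\in L^2(0,\infty)$ be the function $q\mapsto X_k(\alpha,q)-X_k(0,q)$, extended by zero. By symmetry, a scalar sampling trajectory started at time zero satisfies
$$\mathbb E\big[(x_\alpha-x_0)(x_{\alpha'}-x_0)\big]=2\omega_k\langle D_k(\alpha),D_k(\alpha')\rangle_{L^2}.\tag{13}$$

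### B.2 Two scalar expansions

**Lemma B.1 (Trajectory expansion).** *For each $\alpha\in[0,1]$ there are $f_\alpha,g_\alpha\in L^2(0,\infty)$, depending on $b$ but not on $k$, such that*
$$\big\|D_k(\alpha)-\sqrt k\,f_\alpha-g_\alpha/\sqrt k\big\|_{L^2}\le Cb^{-2}\qquad(k=1,2,4,8).$$

*Proof.* Set
$$\theta=(\alpha^2+b^{-2})^{-1/2}\in[2^{-1/2},b],\qquad q_*=Q(\theta).$$
Neither depends on $k$. We have
$$(\tau/B)^2=\theta^{-2}+B^{-2}-b^{-2}\in[\theta^{-2}/k,\ \theta^{-2}].\tag{14}$$
Write $X=B+u/B$. We use three estimates:
$$b^2T(X)\le e^{1-u}\qquad\text{for }X\ge0,\tag{15}$$
$$b^2T(X)=\exp\big(-u+O(b^{-2}\log^2b)\big)\qquad\text{for }|u|\le10\log b,\tag{16}$$
$$|Q(X/\tau)-q_*|\le C(1+|u|)\,b^{-2}\qquad\text{for }X\ge B/2.\tag{17}$$

For (15), log-concavity gives $Q(X)/Q(B)\le e^{-\lambda(B)u/B}$, where $1\le\lambda(B)/B\le1+B^{-2}$ and $u\ge-B^2$. For (16), integrate $\lambda=B+O(b^{-1}\log b)$ between $B$ and $X$. Estimate (17) follows from (14), because $t\mapsto Q(e^t)$ and $s\mapsto Q(s^{-1/2})$ are Lipschitz.

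We treat three ranges of $q$.

*Range 1: $0<q<q_*$.* Let $y=Q^{-1}(q)>\theta$. Equation (12) gives $X\ge\tau y$. Write $u=u_0+\zeta$, where
$$u_0=B(\tau y-B),\qquad\zeta=B(X-\tau y)\ge0.$$
Since $\lambda\ge\frac12$ and $B\tau\le Cb^2$,
$$T(X)=Q(y)-Q\big(y+\zeta/(B\tau)\big)\ge c\,q\min(1,\zeta/b^2).$$
With (15), this gives $\min(b^2,\zeta)e^\zeta\le Ce^{-u_0}/q$. As $e^\zeta-1\le\min(1,\zeta)e^\zeta$, we conclude that
$$\zeta\le\log(1+Ce^{-u_0}/q).$$

By (14), $\theta\tau/B\ge1-\theta^2/b^2$ and $B\tau\ge b^2/\theta$. Hence
$$u_0=B^2(\theta\tau/B-1)+B\tau(y-\theta)\ge-8y^2+b^2(y-\theta)/y.$$
Also $1/q\le e^{Cy^2}$. For $A\ge1$ and $t\ge0$ we have $\log(1+e^{A-t})\le6A^2/(1+t)$, as one checks separately for $t\le2A$ and $t>2A$. It follows that
$$\zeta\le\frac{Cy^5}{1+b^2(y-\theta)},\qquad\int_0^{q_*}\zeta^2dq=\int_\theta^\infty\zeta^2\phi(y)\,dy\le Cb^{-2},$$
where we used that $y^{10}\phi(y)$ is bounded. Thus $X-\tau y=\zeta/B$ has $L^2$ norm $O(b^{-2})$ on this range.

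Taylor expansion of the square root in (14), with $\theta\le y$, gives
$$\tau y=B\Big(\frac1\theta-\frac\theta{2b^2}\Big)y+\frac{\theta y}{2B}+O(y^4b^{-3}).$$
The main terms have the required dependence on $k$, and the remainder has $L^2$ norm $O(b^{-3})$.

*Range 2: $q_*<q\le1$.* Put $t=b^2(q-q_*)\in(0,b^2]$. Since $T(X)\le1$ and $T$ is decreasing, (16) gives $u\ge-3\log b$. Equations (12) and (17) then give
$$b^2T(X)=t+O(1+|u|).\tag{18}$$

If $u\ge0$, then $Q(X/\tau)\le q_*$ by (14). So $b^2T(X)\ge t$, and (15) yields $u\le1-\log t$. If $u<0$, then (16) and (18) yield $e^{|u|}\le2t+C(1+|u|)$. In both cases,
$$|u|\le C+|\log t|.$$

For $t$ above a large absolute constant, this bound allows us to use (16) in (18), giving
$$|u+\log t|\le C\Big(\frac{\log t}t+\frac{\log^2b}{b^2}\Big).$$
For the remaining $t$, we have $|u+\log t|\le C+2|\log t|$, which is square integrable near zero. Since $dq=b^{-2}dt$,
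$$\int_{q_*}^1(u+\log t)^2dq\le Cb^{-2}.$$
Hence $X=B-(\log t)/B$ up to an $L^2$ error $O(b^{-2})$. This again has the required form.

The estimates in Ranges 1 and 2 are uniform in $\alpha\in[0,1]$. Subtracting the expansion at time zero from the expansion at time $\alpha$ proves the claim on $(0,1]$.

*Range 3: $1<q<1/(2\omega)$.* Let $X_0=X_k(0,q)$. Then $Q(X_0)=\omega q$ and $X\ge X_0>0$. By (12),
$$\int_{X_0}^X\lambda(x)\,dx=\log(1-\omega)-\log\Big(1-\frac{Q(X/\tau)}q\Big).\tag{19}$$
Since $Q(X/\tau)\le\frac12$ and $\lambda\ge\frac12$, we get $0\le X-X_0\le2/q$. We may therefore take $f_\alpha=g_\alpha=0$ for $q>b^4$, at an $L^2$ cost of at most $2b^{-2}$.

For $1<q\le b^4$, both $T(X)$ and $T(X_0)$ lie in $[\frac12,b^4]$. By (16) and monotonicity, both points equal $B+O(b^{-1}\log b)$. Substituting (17) into (19), and using $\omega\le b^{-6}$, gives
$$X-X_0=-\frac1B\log\Big(1-\frac{q_*}q\Big)+O\Big(\frac{\log b}{b^3q}\Big).$$
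The main term has the required form, and the remainder has $L^2$ norm $O(b^{-2})$. ∎

**Lemma B.2 (Likelihood expansion).** *Let $K_k(\alpha)=\mathrm{KL}(p_{k,\alpha}\|\phi)/(2\omega_k)$ and $Y\sim\mathcal N(0,1)$. For fixed $\alpha\in(0,1]$, as $b\to\infty$,*
$$K_k(\alpha)=\frac{kb^2}4\,\mathbb E(\alpha^2Y^2-1)_+-Q(1/\alpha)\big(\log k+1+\log(\alpha\sqrt{2\pi})\big)+o(1).$$

*Proof.* Write $p_{k,\alpha}/\phi=1-\omega+e^G$, where $G(x)=\log(\omega/\tau)+\frac12(1-\tau^{-2})x^2$. Then $e^G\phi$ is $\omega$ times the density of $\tau Y$. With $W=G(\tau Y)$,
$$2K_k(\alpha)=\frac{(1-\omega)\log(1-\omega)}\omega+\mathbb E\Big[(1-\omega)e^{-W}\log\Big(1+\frac{e^W}{1-\omega}\Big)\Big]+\mathbb E\log(1-\omega+e^W).$$
Since $Q(B)\sim\phi(B)/B$ and $\tau\sim\alpha B$,
$$W=\tfrac12B^2(\alpha^2Y^2-1)-\log k-\log(\alpha\sqrt{2\pi})+o(1),$$
with a deterministic error term.

The first term of $2K_k(\alpha)$ tends to $-1$. The integrand of the second lies in $[0,1]$ and tends almost surely to $\mathbf 1\{|Y|<1/\alpha\}$. The first two terms therefore sum to $-2Q(1/\alpha)+o(1)$.

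In the third term, subtract $\frac12B^2(\alpha^2Y^2-1)_+$ from the integrand. The difference is bounded by a constant depending on $\alpha$. It tends almost surely to
$$-\big(\log k+\log(\alpha\sqrt{2\pi})\big)\mathbf 1\{|Y|>1/\alpha\}.$$
Dominated convergence completes the proof. ∎

### B.3 Proof of Theorem 3

Fix $b=\varepsilon^{-1/2}$, large enough in terms of $a$. From Step 2 on, limits are taken as $n\to\infty$ with $b$ fixed.

**Step 1: Two nearly congruent curves.** In the Hilbert space $\mathbb R\oplus L^2\oplus L^2$, define
$$\Gamma_\alpha=\big(\alpha b,\ \sqrt2D_1(\alpha),\ \sqrt7D_4(\alpha)\big),\qquad\Gamma'_\alpha=\big(\alpha b,\ \sqrt7D_2(\alpha),\ \sqrt2D_8(\alpha)\big).$$
Insert the expansion of Lemma B.1 into the last two components. The coefficient vectors of $f_\alpha$ and $g_\alpha$ are
$$(\sqrt2,\,2\sqrt7),\ (\sqrt2,\,\sqrt7/2)\quad\text{for }\Gamma,\qquad(\sqrt{14},\,4),\ (\sqrt{7/2},\,1/2)\quad\text{for }\Gamma'.$$
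Both pairs have squared norms $30$ and $15/4$ and inner product $9$. An orthogonal $2\times2$ matrix therefore maps the second pair to the first. It induces a linear isometry $U$ of the Hilbert space with
$$\sup_{\alpha\in[0,1]}\|\Gamma_\alpha-U\Gamma'_\alpha\|\le Cb^{-2}.\tag{20}$$

Next define
$$A(\alpha)=\tfrac12\alpha^2b^2+2K_1(\alpha)+7K_4(\alpha),\qquad A'(\alpha)=\tfrac12\alpha^2b^2+7K_2(\alpha)+2K_8(\alpha).$$
Both vanish at zero. For fixed $\alpha>0$, Lemma B.2 and (3) give $A'(\alpha)-A(\alpha)\to Q(1/\alpha)\log2$ as $b\to\infty$. Since $a\le\frac12$ and $(Q(1)-Q(2))\log2>0.09$, all large $b$ satisfy
$$\big(A'(1)-A'(a)\big)-\big(A(1)-A(a)\big)\ge0.09.\tag{21}$$

**Step 2: Product populations.** Define two laws for the mean vector, each with independent coordinates.

- Under $P_n$, the first coordinate is $b\sqrt n$. There are $\lfloor n/\omega_1\rfloor$ coordinates of type $1$ and $\lfloor7n/(2\omega_4)\rfloor$ of type $4$.
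- Under $P'_n$, the first coordinate is $-b\sqrt n$. There are $\lfloor7n/(2\omega_2)\rfloor$ coordinates of type $2$ and $\lfloor n/\omega_8\rfloor$ of type $8$.

Append zero coordinates so that the dimensions agree. Under either law, $|\mu|^2/n\to16b^2$ in probability.

The PF-ODE of a product law acts coordinatewise. Let $x$ be a sampling trajectory for $P_n$, with marginals $p_\alpha$ and posterior mean $m_\alpha$. By (13) and the law of large numbers, for fixed $\alpha,\alpha'\in[a,1]$,
$$\frac{\langle x_\alpha-x_a,\,x_{\alpha'}-x_a\rangle}n\to\langle\Gamma_\alpha-\Gamma_a,\,\Gamma_{\alpha'}-\Gamma_a\rangle,\qquad\frac1n\log\frac{p_\alpha}\gamma(x_\alpha)\to A(\alpha)\tag{22}$$
in probability. The same holds for $P'_n$ with $\Gamma'$ and $A'$.

**Step 3: One bounded mixture.** Put $R_n=5b\sqrt n$. Condition $P_n$ and $P'_n$ on $|\mu|\le R_n$, and let $\Pi_n$ be the equal mixture of the two conditioned laws. The larger of the two discarded probabilities, denoted by $\delta_n$, tends to zero. Hats will denote objects for the conditioned laws, and tildes will denote objects for $\Pi_n$.

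Given the $P_n$-trajectory $x$, let $\tilde x$ solve the PF-ODE of $\Pi_n$ with the same final point, $\tilde x_1=x_1$. The Jacobian of $\tilde m_\alpha$ is $\alpha$ times a covariance matrix, so $\tilde m_\alpha$ is monotone. Consequently
$$\frac12\frac d{d\alpha}|x_\alpha-\tilde x_\alpha|^2\ge-|x_\alpha-\tilde x_\alpha|\,|m_\alpha(x_\alpha)-\tilde m_\alpha(x_\alpha)|.$$
Integrating backward from $\alpha=1$ gives
$$\sup_\alpha|x_\alpha-\tilde x_\alpha|\le\int_a^1|m_\alpha-\tilde m_\alpha|(x_\alpha)\,d\alpha.\tag{23}$$

We bound the integrand by passing through $\hat m_\alpha$. First,
$$m_\alpha(z)-\hat m_\alpha(z)=\mathbb E_{P_n}\big[(\mu-\hat m_\alpha(z))\mathbf 1\{|\mu|>R_n\}\ \big|\ \alpha\mu+Z=z\big].$$
By Cauchy–Schwarz,
$$\mathbb E|m_\alpha-\hat m_\alpha|(x_\alpha)\le2\,\mathbb E\big[|\mu|\mathbf 1\{|\mu|>R_n\}\big]\le2R_n\sqrt{\delta_n}.$$

Second, $|\hat m_\alpha-\tilde m_\alpha|\le2R_n\,\hat p'_\alpha/(\hat p_\alpha+\hat p'_\alpha)$. Splitting according to the sign of the first coordinate gives
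$$\int\frac{\hat p_\alpha\hat p'_\alpha}{\hat p_\alpha+\hat p'_\alpha}\le\int\min(\hat p_\alpha,\hat p'_\alpha)\le2Q(\alpha b\sqrt n).$$
The total variation distance between $p_\alpha$ and $\hat p_\alpha$ is at most $\delta_n$. Hence
$$\mathbb E|\hat m_\alpha-\tilde m_\alpha|(x_\alpha)\le2R_n\big(\delta_n+2Q(\alpha b\sqrt n)\big).$$
Inserting both bounds into (23) yields
$$\mathbb E\sup_\alpha|x_\alpha-\tilde x_\alpha|=o(\sqrt n).\tag{24}$$
The first limit in (22) therefore holds for $\tilde x$.

The second limit transfers as well. For fixed $\alpha$, we have $\log(\tilde p_\alpha/p_\alpha)(x_\alpha)=O_{\mathbb P}(1)$. The upper bound follows from Markov's inequality. The lower bound follows from $\tilde p_\alpha\ge\hat p_\alpha/2$ and $\mathbb E|(\hat p_\alpha/p_\alpha)(x_\alpha)-1|\le2\delta_n$. Moreover, $\log(\tilde p_\alpha/\gamma)$ has gradient $\alpha\tilde m_\alpha$, so it is $R_n$-Lipschitz. By (22) and (24),
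$$\ell(\tilde x)/n\to A(1)-A(a)\quad\text{in probability},\tag{25}$$
where $\ell$ is computed under $\Pi_n$. The same argument applies to $P'_n$.

Now choose between $P_n$ and $P'_n$ by a fair coin. The law of $\tilde x_1$ is then within total variation distance $\delta_n$ of $\tilde p_1$. A trajectory is determined by its final point. We may therefore couple $\tilde x$ to equal a sampling trajectory of $\Pi_n$ with probability at least $1-\delta_n$.

**Step 4: Alignment and likelihood gap.** Take two independent trajectories constructed in this way. Fix a finite grid of mesh at most $b^{-3}$, with $J$ points.

In dimension at least $2J$, any $J$ vectors with Gram matrix $V$ can be mapped orthogonally to the columns of $V^{1/2}$, padded with zeros. The matrix square root is continuous. By Step 3, each displacement curve divided by $\sqrt n$ is thus within $o_{\mathbb P}(1)$, on the grid, of an isometric copy of $\Gamma-\Gamma_a$ or $\Gamma'-\Gamma'_a$.

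The grid values of $\Gamma-\Gamma_a$ and $U(\Gamma'-\Gamma'_a)$ together span at most $2J$ dimensions, so they embed jointly in $\mathbb R^d$ for large $n$. By (20), the alignment error on the grid is at most $(Cb^{-2}+o_{\mathbb P}(1))\sqrt n$, whichever populations were chosen.

Both trajectories are $R_n$-Lipschitz. Passing to the whole interval therefore adds at most $2R_nb^{-3}=10b^{-2}\sqrt n$. After enlarging $C$,
$$\mathbb P\big(\Delta\le Cb^{-2}\sqrt n\big)\to1.\tag{26}$$
The two coins differ with probability $\frac12$, so (21) and (25) give
$$\liminf\ \mathbb P\big(|\ell-\ell'|\ge0.08\,n\big)\ge\tfrac12.\tag{27}$$

**Step 5: Finitely many components.** For fixed $n$, round $\mu\sim\Pi_n$ to a finite net of the ball of radius $R_n$. As the net becomes finer, the marginal densities converge locally uniformly and in total variation. The posterior means converge locally uniformly in $(\alpha,x)$. They are all bounded by $R_n$ and are $R_n^2$-Lipschitz in $x$.

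By Gronwall's inequality, trajectories with the same initial point converge uniformly, and so do their values of $\ell$. A sufficiently fine net for each $n$ therefore preserves (26) and (27), with $C$ replaced by $2C$ and $0.08$ by $0.07$.

The resulting finite mixture has $\frac12b\sqrt n\le R\le5b\sqrt n$, where the lower bound comes from the first coordinate. Since $\varepsilon=b^{-2}$,
$$b^{-2}\sqrt n\le2\varepsilon^{3/2}R,\qquad n\ge\varepsilon R^2/25.$$
This gives both probability statements of the theorem.

Finally, append coordinates in which all means vanish. Because $\sigma_0=1$, the flow is constant in these coordinates. They leave $\ell$, $R$ and $r$ unchanged and cannot increase $\Delta$. Appending enough of them ensures that $R=o(\sqrt d)$ and $r=o(d)$. ∎
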